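\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\eps{\varepsilon}
\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cK{\mathcal K}
\def\cN{\mathcal N}
\def\cS{\mathcal S}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Large-data controllability in small time\\ for the periodic Zakharov--Kuznetsov equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

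\begin{document}
\maketitle

\begin{abstract}
We consider the nonlinear Zakharov--Kuznetsov equation on $(\RR/2\pi\ZZ)^d$ with a force supported in an arbitrary nonempty open set. Such a force cannot change the averages of the solution over the circles parallel to the $x$-axis that miss its support. For $d=2$ we prove that this is the only obstruction: two states of any size which respect it can be joined exactly, in any positive time. For $d\ge3$ we prove the same when the conserved averages are constant, and we prove approximate controllability without this restriction. The states may lie in $H^s$, $s>1+d/2$, with an arbitrarily small loss of regularity for the control and the trajectory; smooth states are joined by smooth controls. The proof combines high-frequency wave packets running along closed geodesics with a quantitative Ingham type inequality.
\end{abstract}

\section{Introduction}

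The equation of Zakharov and Kuznetsov \cite{ZK} is a multidimensional version of the Korteweg--de Vries (KdV) equation, arising in plasma physics. We study it with a real forcing term,
\begin{equation}\label{11}
u_t+u_x+\Delta u_x+uu_x=v,\qquad z=(x,y)\in\TT\times\TT^{d-1},
\end{equation}
where $\TT=\RR/2\pi\ZZ$ and $d\ge2$. The physical dimensions are $d=2$ and $d=3$. We ask which states can be joined when $v$ acts only in a given open set, possibly a very small ball, during a given time, possibly very short.

\subsection{Historical background}

For the periodic KdV equation with a localized force, Russell and Zhang \cite{RZ} proved exact controllability for small data. Laurent, Rosier and Zhang \cite{LRZ} treated large data by first damping the solution, so that their control time depends on the size of the data. Large data and small time were reached by Chapouly \cite{Ch} with the help of a control acting on the whole interval. The saturation method of Agrachev and Sarychev \cite{AS} gives approximate results for large data; its controls are Fourier modes, which are not localized. Recently, Niu and Xiang \cite{NX} proved small-time global exact controllability with a localized force for the cubic Schr\"odinger equation on the circle.

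Less is known for the Zakharov--Kuznetsov (ZK) equation. On a rectangle, boundary controllability was studied by Chen and Rosier \cite{CR} in the linear case and by Faminskii \cite{Fa} for small data. On $\TT^2$, Vielma Leal and Pastor \cite{VP} controlled the linear equation from the union of a vertical and a horizontal strip. Our starting point is the paper of Capistrano-Filho, Komornik and Pazoto \cite{CKP}. Building on Kahane \cite{Kah} and Jaffard \cite{Ja}, they showed that the spectrum of the linear equation on $\TT^2$, restricted to functions with zero average in $x$, is a \emph{sparse} set. They deduced that this linear equation is observable and controllable from every open set in every time.

Three difficulties separate that theorem from \eqref{11}. The nonlinearity loses a derivative. A small ball is avoided by some rays forever. Finally, a linearization gives no direct information on large states.

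\subsection{Problem setting}

Fix a nonempty open set $\Omega\subset\TT^d$ and a time $T>0$.
\medskip

\textbf{Problem $\mathcal A$:} For which pairs $u_0,u_1$, of arbitrary size, does \eqref{11} have a solution with $u(0)=u_0$, $u(T)=u_1$ and $v$ supported in $\Omega\times(0,T)$?
\medskip

\textbf{Problem $\mathcal B$:} Which states can at least be approached in this way?
\medskip

\textbf{Problem $\mathcal C$:} Every function of $y$ alone is a steady state. How fast can the observability constant of the equation linearized at such a state grow as $T\to0$?
\medskip

Our answers to Problems $\mathcal B$ and $\mathcal C$ are the two halves of our answer to Problem $\mathcal A$.

\subsection{Notation and main results}

We write $\norm{\cdot}_\sigma$ and $(\cdot,\cdot)_\sigma$ for the norm and the scalar product of $H^\sigma(\TT^d)$. Throughout the paper $1+d/2<s\le\infty$, and
\begin{equation*}
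X^s:=\bigcap_{\sigma<s}H^\sigma(\TT^d;\RR).
\end{equation*}
Thus $X^s$ contains $H^s$, and $X^\infty=C^\infty$. A control is \emph{admissible} if it belongs to $C([0,T];X^s)$ and its support is a compact subset of $\Omega\times(0,T)$. For $s=\infty$ we require that $v\in C_c^\infty(\Omega\times(0,T))$. The control \emph{steers} $u_0$ to $u_1$ if \eqref{11} has a solution $u\in C([0,T];X^s)$ with $u(0)=u_0$ and $u(T)=u_1$.

Let $\Omega_y$ be the projection of $\Omega$ onto $\TT^{d-1}$, and set
\begin{equation*}
\av{u}(y):=\frac1{2\pi}\int_\TT u(x,y)\,dx,\qquad L^2_x:=\{u\in L^2(\TT^d):\av u=0\}.
\end{equation*}
Equation \eqref{11} gives $\partial_t\av u=\av v$. Hence an admissible control can steer $u_0$ to $u_1$ only if
\begin{equation}\label{12}
\supp\av{u_1-u_0}\subset\Omega_y.
\end{equation}
Our main result is that in two dimensions there is no other restriction.

\begin{theorem}\label{t11}
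Let $d=2$, let $\Omega\subset\TT^2$ be a nonempty open set, $T>0$ and $u_0,u_1\in X^s$. There exists an admissible control steering $u_0$ to $u_1$ in time $T$ if and only if \eqref{12} holds.
\end{theorem}

In higher dimensions we need an assumption on the conserved part of $\av{u_0}$.

\begin{theorem}\label{t12}
Let $d\ge3$, let $\Omega\subset\TT^d$ be a nonempty open set, $T>0$ and $u_0,u_1\in X^s$. Assume that $\supp(\av{u_0}-c)\subset\Omega_y$ for some constant $c$. There exists an admissible control steering $u_0$ to $u_1$ in time $T$ if and only if \eqref{12} holds.
\end{theorem}

In particular, in every dimension $d\ge2$, any two states of $X^s\cap L^2_x$ can be joined from any ball in any time. If $\Omega_y=\TT^{d-1}$, then any two states of $X^s$ can be joined. For approximate controllability the extra assumption is not needed.

\begin{theorem}\label{t13}
Let $d\ge2$, let $\Omega\subset\TT^d$ be a nonempty open set, $T>0$, and let $u_0,u_1\in X^s$ satisfy \eqref{12}. For all $\sigma<s$ and $\eps>0$, some admissible control steers $u_0$ in time $T$ to a state $u(T)$ with $\norm{u(T)-u_1}_\sigma<\eps$.
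\end{theorem}

\begin{remark}
No global well-posedness theorem is used: the existence of the solution on $[0,T]$ is part of the construction. For $u_0,u_1\in H^s$ with $s<\infty$, the control and the trajectory lie in $H^\sigma$ for every $\sigma<s$. We do not claim that they lie in $H^s$.
\end{remark}

The linearization of \eqref{11} at the steady state $g(y)-1$ is
\begin{equation}\label{13}
\phi_t+\Delta\phi_x+g(y)\phi_x=0.
\end{equation}

\begin{theorem}\label{t14}
Assume either that $d\ge2$ and $g$ is a real constant, or that $d=2$ and $g\in C^1(\TT;\RR)$. For every nonempty open set $\Omega\subset\TT^d$ there exist $C,p>0$ such that the solutions of \eqref{13} with $\phi(0)\in L^2_x$ satisfy
\begin{equation*}
\norm{\phi(0)}_0^2\le\exp(CT^{-p})\int_0^T\int_\Omega|\phi|^2\,dz\,dt,\qquad 0<T\le1.
\end{equation*}
\end{theorem}

For $d=2$ and $g=1$, and with an unspecified constant, this is the theorem of \cite{CKP} recalled above.

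Let us describe the proof and the origin of its ingredients. We create in $\Omega$ a wave packet whose amplitude and frequency are both of order $1/\eps$. It runs once along a closed geodesic, in time $\eps^2$, and we absorb it when it returns. It leaves behind a displacement of order one, namely minus the $x$-derivative of its intensity averaged along the geodesic. The idea of a large packet which returns to the control region and is analyzed by a WKB expansion appears in \cite{NX}. On the circle the averaged intensity is constant, and \cite{NX} accumulates a lower-order effect over many turns. We use instead the many closed geodesics of $\TT^d$. They produce a whole cone of Fourier modes at leading order, and one Agrachev--Sarychev step then produces all the modes that depend on $x$.

To reach a steady state exactly we iterate linear controls on shrinking time intervals, as in \cite{ACU,Ma}. Interpolation compensates for the lost derivative, provided that the cost of fast controls is known. We obtain this cost by making the sparse set method of \cite{CKP} quantitative, and by a separate spectral argument when $g$ is not constant.

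\subsection{Structure of the article}

Section \ref{s2} recalls the Cauchy theory. Section \ref{s3} contains an Ingham type inequality, and Section \ref{s4} the proof of Theorem \ref{t14}. Section \ref{s5} treats states close to a steady state. Section \ref{s6}, which is independent of Sections \ref{s3}--\ref{s5}, contains the construction for large states. Theorems \ref{t11}--\ref{t13} are proved in Section \ref{s7}, and Section \ref{s8} lists what remains open.

\section{Well-posedness and the linearized flow}\label{s2}

Taking $u+1$ as the unknown removes the term $u_x$ and does not affect our hypotheses. From now on we therefore consider
\begin{equation}\label{21}
u_t+\Delta u_x+uu_x=v.
\end{equation}
Fix $\sigma_0\in(1+d/2,s)$. For real functions $f,U$ and $\sigma\ge\sigma_0$, the commutator estimate of Kato and Ponce \cite{KP} gives
\begin{equation}\label{22}
|(ff_x,f)_\sigma|\le C\norm f_{\sigma_0}\norm f_\sigma^2,\qquad
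|(Uf_x,f)_\sigma|\le C\norm U_\sigma\norm f_\sigma^2.
\end{equation}
Since $\partial_x\Delta$ is skew-adjoint in every $H^\sigma$, the classical energy method \cite{BS,Kato} applies and yields the following result. As usual, energy computations are justified by mollification.

\begin{proposition}\label{p21}
Let $\sigma>1+d/2$, $u_0\in H^\sigma$ and $v\in L^1(0,T;H^\sigma)$. Then \eqref{21} has a unique maximal solution with $u(0)=u_0$ that is continuous with values in $H^\sigma$. It exists on $[0,T]$ unless its $H^\sigma$ norm is unbounded. The pairs $(u_0,v)$ for which it exists on $[0,T]$ form an open set, on which the solution map is continuous into $C([0,T];H^\sigma)$. Any additional Sobolev regularity of $(u_0,v)$ persists on the whole interval of existence.
\end{proposition}

Let $g\in X^s$ depend only on $y$, and let $S(t)$ be the unitary group on $L^2$ defined by \eqref{13}. It preserves $L^2_x$. It commutes with the translations in $x$ and with
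\begin{equation*}
M:=c_0-\Delta-g,\qquad c_0:=1+\norm g_{L^\infty}.
\end{equation*}
Multiplication by $g$ is bounded on $H^\sigma$ for $0\le\sigma<s$. By elliptic regularity, $M^j$ has domain $H^{2j}$ and
\begin{equation}\label{23}
\norm{M^jf}_0\asymp\norm f_{2j}\qquad\text{for all integers $j\ge 0$ with }2j<s+2.
\end{equation}
By interpolation, $S(t)$ is uniformly bounded on $H^\sigma$ whenever $0\le\sigma\le2j$ for such a $j$. This covers all $\sigma\in[0,s)$.

We fix an open box $Q=I\times\mathcal O\subset\Omega$ and nonnegative functions $\alpha\in C_c^\infty(I)$ and $\beta\in C_c^\infty(\mathcal O)$ with $\int\alpha\,dx=1$ and $\beta\not\equiv0$. We write
\begin{equation*}
P(k):=m|k|^2\quad\text{for }k=(m,n)\in\RR\times\RR^{d-1},
\end{equation*}
so that $\partial_x\Delta=-iP(D)$ with $D=-i\nabla$.

\section{A quantitative Ingham type theorem}\label{s3}

A set is \emph{$\gamma$-separated} if its distinct points are at distance at least $\gamma$. We recall the multidimensional form of Ingham's inequality; see \cite{Kah} and \cite[Theorem 8.1]{KL}.

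\begin{theorem}\label{t31}
There exist $R_N,C_N>0$, depending only on $N$, such that
\begin{equation*}
\sum_{\lambda\in\Gamma}|c_\lambda|^2\le C_N\int_{|w|<R_N}\Bigl|\sum_{\lambda\in\Gamma}c_\lambda e^{i\lambda\cdot w}\Bigr|^2dw
\end{equation*}
for all $1$-separated sets $\Gamma\subset\RR^N$ and all finite sums.
\end{theorem}

\begin{definition}
A set $\Lambda\subset\ZZ^N$ \emph{contains an $n$-cube} if there are a point $\lambda$ and nonzero vectors $\eta_1,\dots,\eta_n$, not necessarily distinct, such that $\lambda+\sum_{i\in J}\eta_i\in\Lambda$ for every $J\subset\{1,\dots,n\}$.
\end{definition}

\begin{theorem}\label{t32}
If $\Lambda\subset\ZZ^N$ contains no $n$-cube, then for every ball $B$ of radius $\delta\le1$ and all square summable coefficients,
\begin{equation*}
\sum_{\lambda\in\Lambda}|c_\lambda|^2\le\exp(C\delta^{-p})\int_B\Bigl|\sum_{\lambda\in\Lambda}c_\lambda e^{i\lambda\cdot w}\Bigr|^2dw.
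\end{equation*}
The constants $C$ and $p$ depend only on $n$ and $N$.
\end{theorem}

We need two lemmas. The first says that $\Lambda$ is sparse in the sense of \cite{CKP}, with a polynomial bound.

\begin{lemma}\label{l33}
If $\Lambda\subset\ZZ^N$ contains no $n$-cube and $0<\eps\le1$, then $\Lambda$ is a finite union of $\gamma_i$-separated sets $\Gamma_i$ with
\begin{equation*}
\sum_i\frac1{\gamma_i}\le\eps\qquad\text{and}\qquad\sum_i\gamma_i\le C\eps^{-p},
\end{equation*}
where $C$ and $p$ depend only on $n$ and $N$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$ the set is empty. Let $n\ge1$ and $R=2/\eps$. There are at most $(3R)^N$ vectors $\eta\in\ZZ^N$ with $0<|\eta|<R$. For each of them, $\Lambda\cap(\Lambda-\eta)$ contains no $(n-1)$-cube, and we decompose this set with $\eps/(2(3R)^N)$ in place of $\eps$. The points of $\Lambda$ lying in none of these sets form one more set, which is $R$-separated.
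\end{proof}

For a complex measure $\nu$ we write $\hat\nu(\mu)=\int e^{i\mu\cdot w}d\nu(w)$, and $\norm\nu$ for its total variation.

\begin{lemma}\label{l34}
Let $\Gamma\subset\ZZ^N$ be $\gamma$-separated with $\gamma\ge1$, and let $\lambda\in\ZZ^N$. There is a measure $\nu$ supported in $\{|w|\le C/\gamma\}$ such that $\norm\nu\le C\gamma$, $\hat\nu(\lambda)=1$ and $\hat\nu=0$ on $\Gamma\setminus\{\lambda\}$. Here $C$ depends only on $N$.
\end{lemma}

\begin{proof}
At most one point $\lambda'\in\Gamma$ satisfies $0<|\lambda-\lambda'|<\gamma/2$. After removing it, $\Gamma\cup\{\lambda\}$ is $\gamma/2$-separated. Theorem \ref{t31}, the Riesz representation theorem and a dilation give a measure $\nu_1$ supported in $\{|w|\le2R_N/\gamma\}$, with $\norm{\nu_1}\le C$, whose transform takes the required values except possibly at $\lambda'$.

If $\lambda'$ exists, set $w_0=(\lambda-\lambda')/(\gamma|\lambda-\lambda'|)$ and convolve $\nu_1$ with the measure on $\{0,w_0\}$ whose transform is
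\begin{equation*}
\mu\mapsto\frac{e^{i(\mu-\lambda')\cdot w_0}-1}{e^{i(\lambda-\lambda')\cdot w_0}-1}.
\end{equation*}
Its norm is at most $C\gamma$, because $1/\gamma\le(\lambda-\lambda')\cdot w_0<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t32}]
We may assume that $B$ is centered at $0$ and that $f=\sum c_\lambda e^{i\lambda\cdot w}$ is a finite sum. Apply Lemma \ref{l33} with $\eps$ a small multiple of $\delta$. Following Kahane \cite{Kah}, for each $\lambda\in\Lambda$ we convolve the measures that Lemma \ref{l34} associates with the sets $\Gamma_i$. The resulting measure $\nu_\lambda$ is supported in $\{|w|\le\delta/2\}$, and
\begin{equation*}
\int f(w+w')\,d\nu_\lambda(w')=c_\lambda e^{i\lambda\cdot w},\qquad
\norm{\nu_\lambda}\le\prod_iC\gamma_i\le\exp(C\delta^{-p}).
\end{equation*}
For $|w|<\delta/2$ we may replace $f$ in this identity by $F=f1_B$. We regard $F$ as a function on $\TT^N$, with Fourier coefficients $F_\mu$. Take a rescaled bump function $\psi$ supported in $\{|w|<\delta/2\}$, with $\int\psi=1$ and $\sum_{\mu\in\ZZ^N}|\hat\psi(\mu)|\le C\delta^{-N}$. Multiplying the identity by $\psi(w)e^{-i\lambda\cdot w}$ and integrating, we get
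\begin{equation*}
c_\lambda=\sum_{\mu\in\ZZ^N}F_\mu\,\hat\nu_\lambda(\mu)\,\hat\psi(\mu-\lambda).
\end{equation*}
Since $|\hat\nu_\lambda|\le\exp(C\delta^{-p})$, the inequalities of Young and Bessel complete the proof.
\end{proof}

\section{Observability in small time}\label{s4}

This section is devoted to Theorem \ref{t14}.

\subsection{Constant profiles}

\begin{proposition}\label{p41}
The set $\Lambda=\{(k,P(k)):k=(m,n)\in\ZZ^d,\ m\ne0\}$ contains no $4d$-cube.
\end{proposition}

\begin{proof}
Consider a $4d$-cube with base point $(k,P(k))$ and edges $(h_i,\omega_i)$. Since $\Lambda$ is a graph, every $h_i$ is nonzero. We have
\begin{equation*}
P\Bigl(k+\sum_{i\in J}h_i\Bigr)=P(k)+\sum_{i\in J}\omega_i\quad\text{for all }J,
\end{equation*}
so the mixed differences of $P$ at $k$, of orders two and three, vanish along edges with distinct indices. If $\mathcal P$ is the symmetric trilinear form with $\mathcal P(h,h,h)=P(h)$, this gives $\mathcal P(h_i,h_j,h_l)=0$ for distinct $i,j,l$.

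Extract from the family $(h_i)$ a basis of its span. Do the same with the remaining vectors, and then a third time. At least $d$ vectors are left. Each of them, say $h$, lies in the span of each of the three bases. Hence $P(h)=\mathcal P(h,h,h)=0$, that is, $h\in\{0\}\times\RR^{d-1}$. For two of these vectors the second difference equals $2m\,h_i\cdot h_j$, so they are orthogonal. We have found $d$ nonzero orthogonal vectors in a space of dimension $d-1$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t14} for constant $g$]
The function $\phi(x+gt,y,t)$ is a Fourier series in $(z,t)$ with frequencies in $\Lambda$. The image of $\Omega\times(0,T)$ under this change of variables contains a ball of radius $cT$. We apply Theorem \ref{t32}.
\end{proof}

\subsection{Variable profiles in two dimensions}

Let $d=2$ and $g\in C^1(\TT;\RR)$, with mean value $\bar g$. We recall \cite[Chapters 2 and 4]{Ea} that the eigenvalues of $-\partial_y^2-g$ on $\TT$ satisfy
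\begin{equation}\label{41}
\mu_0<\mu_1\le\mu_2<\mu_3\le\mu_4<\cdots,\qquad\mu_{2n-1},\ \mu_{2n}=n^2-\bar g+o(1).
\end{equation}
Let $E_0$ be the first eigenspace, and for $n\ge1$ let $E_n$ be spanned by the eigenfunctions of indices $2n-1$ and $2n$. By \eqref{41}, the eigenvalues belonging to $E_n$ are at distance at least $c(1+n)$ from all the others.

\begin{lemma}\label{l42}
There exist $c>0$ and a bounded nonincreasing function $\varrho$, tending to $0$ at infinity, such that for $f\in E_n$ and $f'\in E_{n'}$ we have, in $L^2(\TT)$,
\begin{equation*}
(\beta f,f)\ge c\norm f^2,\qquad|(\beta f,f')|\le\varrho(|n-n'|)\norm f\,\norm{f'}.
\end{equation*}
\end{lemma}

\begin{proof}
We have $\norm{(\partial_y^2+n^2)f}\le C\norm f$. Hence $f$ is within $C\norm f/n$ of the span of $e^{\pm iny}$, and the Riemann--Lebesgue lemma gives the first inequality for large $n$. For each remaining $n$ it suffices to show that an element of $E_n$ vanishing on an interval is zero. Applying $-\partial_y^2-g$ shows that each of its eigencomponents vanishes there, and we conclude by uniqueness for ordinary differential equations.

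Now let $j=|n-n'|/3>0$. The part of $f$ with frequencies $l$ such that $\bigl||l|-n\bigr|>j$ has norm at most $C\norm f/j$, and similarly for $f'$. The frequencies of the two remaining parts are at distance at least $j$. The second inequality follows because the Fourier coefficients of $\beta$ are summable.
\end{proof}

The solutions of \eqref{13} in $L^2_x$ are $e^{it\cA}\phi(0)$, where $\cA=-i\partial_x(-\Delta-g)$ is self-adjoint. Its eigenvalues on the space $e^{imx}E_n$, $m\ne0$, have the form
\begin{equation}\label{42}
\omega=m(m^2+\mu)=P(k)-\bar gm+m\epsilon,\qquad k=(m,n),
\end{equation}
where $\epsilon$ is bounded and tends to $0$ as $n\to\infty$.

\begin{lemma}\label{l43}
There exist $C,\lambda_0>0$ such that $\norm f_0\le C\norm f_{L^2(\Omega)}$ whenever $|\lambda|\ge\lambda_0$ and $f$ is a combination of eigenfunctions of $\cA$ with $|\omega-\lambda|\le|\lambda|^{1/4}$.
\end{lemma}

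\begin{proof}
Let $Z_\lambda$ be the set of indices $k$ of these eigenfunctions. As $|\lambda|\to\infty$ we have $|k|\ge c|\lambda|^{1/3}$ on $Z_\lambda$, so the eigenvalues in question differ by $o(|k|)$. Eigenvalues with the same $m$ and different $n$ differ by at least $c|m|(1+n)\ge c|k|$. Hence, for large $|\lambda|$, distinct points of $Z_\lambda$ have distinct first coordinates.

We claim that for each $R$, if $|\lambda|$ is large enough, every point of $Z_\lambda$ has at most one other point of $Z_\lambda$ within distance $R$. Otherwise, along a sequence $|\lambda|\to\infty$, there are distinct points $k,k+h,k+h'\in Z_\lambda$ with $h,h'$ fixed, $h_1\ne0$ and $k/|k|\to\xi$. Write
\begin{gather*}
P(k+th)-P(k)=tq(k)+t^2b(k)+t^3P(h),\\
q(k)=h_1(3m^2+n^2)+2h_2mn,\qquad b(k)=(3h_1^2+h_2^2)m+2h_1h_2n.
\end{gather*}
By \eqref{42}, the values of $P$ at the three points differ by $O(|k|)$. Hence $h$ and $h'$ are orthogonal to $\nabla P(\xi)\ne0$. Thus $q(\xi)=0$ and $h'=th$ with $t\ne0,1$. Since $h_1\ne0$, the equality $q(\xi)=0$ forces $\xi_2\ne0$. So $n\to\infty$, and \eqref{42} now shows that the three values differ by $o(|k|)$. Both $q(k)+b(k)$ and $q(k)+tb(k)$ are then $o(|k|)$, whence $b(\xi)=0$. The identity
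\begin{equation*}
b(\xi)^2-3P(h)q(\xi)=(h_2^2-3h_1^2)(h_2\xi_1-h_1\xi_2)^2
\end{equation*}
and the irrationality of $\sqrt3$ show that $\xi$ is parallel to $h$. This contradicts $q(\xi)=0$, because $q(h)=3P(h)\ne0$. The claim is proved.

Write $f=\sum_{k\in Z_\lambda}e^{imx}f_k(y)$ with $f_k\in E_n$. With $\hat\alpha(j)=\int\alpha e^{ijx}dx$ we have
\begin{equation*}
\int\alpha\beta|f|^2dz=\sum_{k,k'\in Z_\lambda}\hat\alpha(m-m')(\beta f_k,f_{k'}).
\end{equation*}
Here $\hat\alpha(0)=1$ and $\vartheta:=\sup_{j\ne0}|\hat\alpha(j)|<1$. By the claim and Lemma \ref{l42}, the terms with $|k-k'|\le R$ add up to at least $(1-\vartheta)c\sum\norm{f_k}^2$. Since $m$ determines $k$, Schur's test bounds the sum of the other terms by
\begin{equation*}
\Bigl(\varrho(0)\sum_{|j|>R/2}|\hat\alpha(j)|+\varrho(R/2)\sum_j|\hat\alpha(j)|\Bigr)\sum\norm{f_k}^2.
\end{equation*}
It remains to choose first $R$ and then $\lambda_0$ large.
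\end{proof}

For low frequencies we use the spectral inequality \cite[Theorem 2.2 and Corollary 2.3]{NTTV}: if $f$ is a combination of eigenfunctions of $-\Delta-g$ with eigenvalues at most $L$, where $L\ge1$, then
\begin{equation}\label{43}
\norm f_0\le e^{C\sqrt L}\norm f_{L^2(\Omega)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t14} for $d=2$]
Let $L$ be large. If $f\in D(\cA)$ involves only eigenvalues with $|\omega|>L$, then
\begin{equation*}
\norm f_0\le C\norm f_{L^2(\Omega)}+CL^{-1/4}\norm{(\cA-\lambda)f}_0\qquad\text{for all }\lambda\in\RR.
\end{equation*}
This is clear for $|\lambda|\le L/2$. Otherwise we apply Lemma \ref{l43} to the part of $f$ with $|\omega-\lambda|\le|\lambda|^{1/4}$, the other part being bounded by the last term.

Split $\phi=\phi^-+\phi^+$ according to whether $|\omega|\le L$ or $|\omega|>L$; we may assume that $\phi$ is a finite sum. As in \cite{BZ}, we apply the last inequality to the Fourier transform in time of $\eta(t/T)\phi^+(t)$, where $0\ne\eta\in C_c^\infty(1/3,2/3)$. Plancherel's formula gives
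\begin{equation}\label{44}
T\norm{\phi^+(0)}_0^2\le C\int_{T/3}^{2T/3}\norm{\phi^+}_{L^2(\Omega)}^2dt+CL^{-1/2}T^{-1}\norm{\phi^+(0)}_0^2.
\end{equation}
The last term is absorbed if $L\ge L_0:=C_0T^{-4}$ with $C_0$ large.

Since $|m|\ge1$, at most $CL_0$ eigenvalues satisfy $|\omega|\le2L_0$. So we can choose $L\in[L_0,2L_0]$ such that no $|\omega|$ lies in $(L,L+c)$, with $c>0$ independent of $T$. Let $\omega_1,\dots,\omega_N$ be the eigenvalues with $|\omega|\le L$, and let $a=T/(3N)$. We remove them by Haraux's operators \cite{Ha}
\begin{equation*}
\phi(t)\mapsto\phi(t)-\frac1{2a}\int_{-a}^ae^{-i\omega_jt'}\phi(t+t')\,dt',\qquad j=1,\dots,N.
\end{equation*}
The $j$th operator multiplies the component of frequency $\omega$ by $1-\theta^{-1}\sin\theta$, where $\theta=a(\omega-\omega_j)$. This factor vanishes for $\omega=\omega_j$, and it is at least $c'a^2$ for $|\omega|>L$. The product of the $N$ operators has norm at most $2^N$ from $L^2(\Omega\times(0,T))$ to $L^2(\Omega\times(T/3,2T/3))$. Applying \eqref{44} to the image of $\phi$, we obtain
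\begin{equation*}
\norm{\phi^+(0)}_0\le CT^{-1/2}\Bigl(\frac2{c'a^2}\Bigr)^N\norm\phi_{L^2(\Omega\times(0,T))}\le\exp(CT^{-5})\norm\phi_{L^2(\Omega\times(0,T))}.
\end{equation*}
Finally, \eqref{43} applies to $\phi^-(t)=\phi(t)-\phi^+(t)$ at each time. Integrating over $(0,T)$ gives a bound of the same form for $\norm{\phi^-(0)}_0$.
\end{proof}

\section{Local controllability to steady states}\label{s5}

In this section $g=g(y)$ belongs to $X^s$, and $g$ is constant if $d\ge3$. We denote by $\cC_\sigma(\tau)$ any quantity of the form $\exp(C_\sigma\tau^{-p})$. The constant $C_\sigma$ may change from line to line, but $p$ is fixed.

Following \cite{RZ}, we use a control operator that preserves averages:
\begin{equation*}
Bf(x,y):=\alpha(x)\beta(y)\Bigl(f(x,y)-\int\alpha(x')f(x',y)\,dx'\Bigr).
\end{equation*}
It is self-adjoint, and $\av{Bf}=0$. Fix a nonnegative $\eta\in C_c^\infty(0,1)$ equal to $1$ on $[1/3,2/3]$.

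\begin{lemma}\label{l51}
Let $0<\tau\le1$ and $r_0\in X^s\cap L^2_x$. There is $f\in X^s\cap L^2_x$ with $\norm f_\sigma\le\cC_\sigma(\tau)\norm{r_0}_\sigma$ for all $0\le\sigma<s$, such that $v(t)=-\eta(t/\tau)BS(t)f$ satisfies
\begin{equation*}
S(\tau)r_0+\int_0^\tau S(\tau-t)v(t)\,dt=0.
\end{equation*}
\end{lemma}

\begin{proof}
As in the Hilbert Uniqueness Method \cite{Li}, we solve $Gf=r_0$ in $L^2_x$, where
\begin{equation*}
G:=\int_0^\tau\eta(t/\tau)S(-t)BS(t)\,dt.
\end{equation*}
For a smaller box $Q'$ and some $h_0>0$ we have
\begin{align*}
(Bf,f)_0&=\frac12\iiint\alpha(x)\alpha(x')\beta(y)|f(x,y)-f(x',y)|^2dx\,dx'\,dy\\
&\ge c\int_0^{h_0}\int_{Q'}|f(x+h,y)-f(x,y)|^2dz\,dh.
\end{align*}
If $\phi$ solves \eqref{13}, then so does $\phi(x+h,y,t)-\phi(x,y,t)$. We apply Theorem \ref{t14} to this difference on $Q'\times(\tau/3,2\tau/3)$. Since $\int_0^{h_0}|e^{imh}-1|^2dh\ge c$ for all integers $m\ne0$, we find that $G\ge\gamma:=\exp(-C\tau^{-p})$ on $L^2_x$.

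The regularity of $G^{-1}$ follows from a commutator argument in the spirit of \cite{DL}. Let $j\ge1$ and $2j<s+2$. Since $B$ commutes with $g$, the commutator $[M,B]=-[\Delta,B]$ loses only one derivative. Hence $[M^j,B]$ maps $H^{2j-1}$ into $L^2$, and so does $[M^j,G]$, uniformly in $\tau$. By \eqref{23}, for $\lambda\ge0$ and $f\in H^{2j}\cap L^2_x$,
\begin{equation*}
\gamma\norm f_{2j}\le C\norm{(G+\lambda)M^jf}_0\le C\norm{(G+\lambda)f}_{2j}+C\norm f_{2j-1}.
\end{equation*}
By interpolation the last term is at most $\frac\gamma2\norm f_{2j}+C\gamma^{1-2j}\norm f_0$. Therefore
\begin{equation*}
\norm f_{2j}\le C\gamma^{-2j-1}\norm{(G+\lambda)f}_{2j},
\end{equation*}
uniformly in $\lambda\ge0$. The operator $G+\lambda$ is invertible on $H^{2j}\cap L^2_x$ for large $\lambda$, hence also for $\lambda=0$ by the method of continuity. Interpolating with $L^2_x$ gives the bound for all $0\le\sigma<s$.
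\end{proof}

\begin{proposition}\label{p52}
Let $T>0$ and $\sigma_1\in(\sigma_0,s)$. There exists $\eps>0$ such that every $u_0\in X^s$ with $\av{u_0}=g$ and $\norm{u_0-g}_{\sigma_1}\le\eps$ is steered to $g$ in time $T$, for equation \eqref{21}, by an admissible control.
\end{proposition}

\begin{proof}
The function $r=u-g$ solves $r_t+\Delta r_x+gr_x+rr_x=v$. By \eqref{22},
\begin{equation*}
\frac d{dt}\norm r_\sigma\le C_\sigma(1+\norm r_{\sigma_0})\norm r_\sigma+\norm v_\sigma\qquad\text{for }\sigma_0\le\sigma<s,
\end{equation*}
and the same holds for $\sigma=0$. Let us use on $[0,\tau]$ the control given by Lemma \ref{l51} for the datum $r(0)$. By Gronwall's lemma, under a condition of the form
\begin{equation}\label{51}
\cC_{\sigma_0}(\tau)\norm{r(0)}_{\sigma_0}\le1,
\end{equation}
the solution exists on $[0,\tau]$ and satisfies $\norm r_{\sigma_0}\le1$ and $\norm{r(t)}_\sigma\le\cC_\sigma(\tau)\norm{r(0)}_\sigma$ for all these $\sigma$. Moreover $\av r=0$. Duhamel's formula reduces to $r(\tau)=-\int_0^\tau S(\tau-t)(rr_x)\,dt$, so
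\begin{equation}\label{52}
\norm{r(\tau)}_0\le\cC_{\sigma_0}(\tau)\norm{r(0)}_{\sigma_0}\norm{r(0)}_0.
\end{equation}

We repeat this step on consecutive intervals of lengths $\tau_j=cj^{-2}\le1$, $j\ge1$, with $T':=\sum\tau_j<T$. Let $r_j$ be the state at the beginning of the $j$th interval, and let $a_j=\norm{r_j}_0$. If \eqref{51} holds at the first $j-1$ steps, then
\begin{equation}\label{53}
\norm{r_j}_\sigma\le\exp(C_\sigma j^{2p+1})\norm{r_1}_\sigma,\qquad\sigma_0\le\sigma<s.
\end{equation}
Put $\theta=1-\sigma_0/\sigma_1$ and assume $\eps<1$. Interpolation between $L^2$ and $H^{\sigma_1}$ gives
\begin{equation*}
\cC_{\sigma_0}(\tau_j)\norm{r_j}_{\sigma_0}\le A_ja_j^\theta,\qquad A_j:=\exp(Cj^{2p+1}).
\end{equation*}
Let $q=1+\theta/2$, and choose $\eps$ so small that $A_j\eps^{\theta q^{j-1}/2}\le1$ for all $j\ge1$. If $a_j\le\eps^{q^{j-1}}$, then \eqref{51} holds at step $j$, and \eqref{52} gives $a_{j+1}\le A_ja_j^{1+\theta}\le\eps^{q^j}$. By induction all the steps can be carried out.

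Now let $\sigma<s$ be arbitrary. Interpolating the bound on $a_j$ with \eqref{53}, taken for a larger exponent, we get $\norm{r_j}_\sigma\le C\exp(-c_\sigma q^j)$. The solution and the control obey bounds of the same form on the $j$th interval. Hence both tend to $0$ in $X^s$ as $t\to T'$, and we extend them by zero to $[T',T]$. If $s=\infty$, each time derivative of the control costs at most a factor $C/\tau_j$ and three space derivatives, so the extended control is smooth.
\end{proof}

\section{Large displacements by wave packets}\label{s6}

In this section $d\ge2$, and no assumption is made on the averages.

\begin{definition}
For $u_0,u_1\in X^s$ we write $u_0\rightsquigarrow u_1$ if, for all $\sigma\in[\sigma_0,s)$ and $\delta>0$, there exist $T\in(0,\delta)$ and $v\in C_c^\infty(Q\times(0,T))$ with $\av v=0$ such that the solution of \eqref{21} starting from $u_0$ exists on $[0,T]$ and $\norm{u(T)-u_1}_\sigma<\delta$. We set
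\begin{equation*}
\cK:=\{\varphi\in X^s:\ u_0\rightsquigarrow u_0+\varphi\ \text{ for every }u_0\in X^s\}.
\end{equation*}
\end{definition}

By Proposition \ref{p21} the relation $\rightsquigarrow$ is transitive. Hence $\cK$ is stable under addition, and it is clearly closed in $X^s$. We may also use controls that do not vanish near $t=0$ and $t=T$, since a cut-off in time changes them arbitrarily little in $L^1(0,T;H^\sigma)$. Our goal is the following result.

\begin{proposition}\label{p61}
We have $\cK=X^s\cap L^2_x$.
\end{proposition}

In the fast time $\tau=t/\eps^2$, equation \eqref{21} reads
\begin{equation*}
\cN_\eps(u):=u_\tau-i\eps^2P(D)u+\frac{\eps^2}2\partial_x(u^2)=\eps^2v.
\end{equation*}
The next lemma computes the effect of one wave packet.

\begin{lemma}\label{l62}
Let $\ell=(\ell_1,\ell')\in2\pi\ZZ^d$ satisfy $\ell_1>\sqrt3|\ell'|$, and let $a\in C_c^\infty(Q;\RR)$. Then
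\begin{equation*}
-\partial_x\int_0^1a(z+\tau\ell)^2\,d\tau\in\cK.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $u_0\in X^s$ and $\sigma\in[\sigma_0,s)$. Choose $\sigma'\in(\sigma,s)$ and $\kappa\in(0,1)$ with $(1-\kappa)\sigma'>\sigma$, and set $K=\eps^{\kappa-1}$. All constants below are independent of the small parameter $\eps$.
\medskip

\emph{Step 1. The phase.} We have $\nabla P(\xi)=(3\xi_1^2+|\xi'|^2,2\xi_1\xi')$. Since $\ell_1>\sqrt3|\ell'|$, the equation $3\xi_1^2+|\ell'|^2/(4\xi_1^2)=\ell_1$ has a positive root. Hence $\nabla P(\xi^0)=\ell$ for some $\xi^0$ with $\xi^0_1>0$. Choose $\xi\in\eps\ZZ^d$ with $|\xi-\xi^0|\le C\eps$, and put
\begin{equation*}
\theta:=\frac{\xi\cdot z+P(\xi)\tau}\eps.
\end{equation*}
Then $e^{i\theta}$ is periodic in $z$, and $\xi_1$ and $P(\xi)$ stay away from zero. The linear part of $\cN_\eps$ maps $fe^{ij\theta}$ to $(L_jf)e^{ij\theta}$, where
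\begin{equation*}
L_j=\partial_\tau+\frac i\eps\bigl(jP(\xi)-P(j\xi+\eps D)\bigr).
\end{equation*}
In particular $L_0=\partial_\tau+\eps^2\partial_x\Delta$ and $L_1=\partial_\tau-\ell\cdot\nabla+E$. Here $E$ is a skew-adjoint differential operator with constant coefficients. Its terms have orders $1$, $2$ and $3$, with coefficients $O(\eps)$, $O(\eps)$ and $O(\eps^2)$ respectively.
\medskip

\emph{Step 2. The amplitudes.} For $\nu\in\RR$, let $\cS^\nu$ be the set of families of smooth functions $f$ on $\TT^d\times[0,1]$, indexed by $\eps$, such that
\begin{equation*}
\sup_\tau\norm{\partial_\tau^qf}_{\sigma+l}\le C_{q,l}\,\eps^\nu K^{q+l}\qquad\text{for all integers }q,l\ge0.
\end{equation*}
Let $\cS^\infty=\bigcap_\nu\cS^\nu$. Since $H^\sigma$ is an algebra, $\cS^\nu\cS^{\nu'}\subset\cS^{\nu+\nu'}$. Since $\eps K=\eps^\kappa$, the operators $\eps\partial_\tau$ and $\eps D$ map $\cS^\nu$ into $\cS^{\nu+\kappa}$.

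For a function $\psi$ on $\TT^d$ write $\psi^\tau(z)=\psi(z+\tau\ell)$. Let $\Psi$ be the set of smooth functions whose support is disjoint from $\supp a$. We call $f\in\cS^\nu$ \emph{localized} if $\psi^\tau f\in\cS^\infty$ for all $\psi\in\Psi$. This property is preserved by differentiation and by multiplication by elements of any $\cS^{\nu'}$. We will use three facts.
\begin{enumerate}[\upshape(a)]
\item If $j\in\{0,1\}$ and $F\in\cS^\nu$, then the solution of $L_jf=F$, $f(0)=0$, belongs to $\cS^\nu$.
\item If moreover $j=1$ and $F$ is localized, then $f$ is localized.
\item If $j\ge2$ and $F\in\cS^{\nu-1}$, then $f=\eps F/(i(j-j^3)P(\xi))$ belongs to $\cS^\nu$, and $L_jf-F\in\cS^{\nu-1+\kappa}$.
\end{enumerate}
In (a), the space derivatives are estimated by Duhamel's formula, since the propagator is unitary in every Sobolev space. The time derivatives are then estimated from the equation, because $\eps K^2\le K$ and $\eps^2K^3\le K$.

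For (b), assume that $\psi^\tau f\in\cS^{\nu'}$ for all $\psi\in\Psi$; this is true for $\nu'=\nu$. Given $\psi\in\Psi$, take $\tilde\psi\in\Psi$ equal to $1$ near $\supp\psi$. Then
\begin{equation*}
L_1(\psi^\tau f)=\psi^\tau F+[E,\psi^\tau](\tilde\psi^\tau f).
\end{equation*}
The commutator costs at most $C(\eps+\eps K+\eps^2K^2)\le C\eps^\kappa$, so the right side lies in $\cS^{\nu'+\kappa}$. By (a) so does $\psi^\tau f$, and (b) follows by induction.

Finally, (c) holds because $\eps L_j-i(j-j^3)P(\xi)$ is a polynomial in $\eps\partial_\tau$ and $\eps D$ without constant term.
\medskip

\emph{Step 3. An approximate solution.} Set $A=a^\tau$. We look for
\begin{equation*}
U=\eps^{-1}A\,(e^{i\theta}+e^{-i\theta})+\sum_jW_je^{ij\theta},
\end{equation*}
where the sum is finite, $W_{-j}=\overline{W_j}\in\cS^0$, and $W_j$ is localized for $j\ne0$. Then $\cN_\eps(U)=\sum R_je^{ij\theta}$ with $R_{-j}=\overline{R_j}$, and for $j\ge0$
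\begin{equation}\label{61}
R_j=F_j+L_jW_j+(ij\xi_1+\eps\partial_x)\Bigl[A(W_{j-1}+W_{j+1})+\frac\eps2\sum_lW_lW_{j-l}\Bigr].
\end{equation}
Here $F_j=0$ for $j\ge3$, and, since $A$ does not depend on $\eps$,
\begin{equation*}
F_0=\partial_x(A^2)\in\cS^0,\qquad F_1=\eps^{-1}EA\in\cS^0,\qquad F_2=\Bigl(\frac{i\xi_1}\eps+\frac12\partial_x\Bigr)A^2\in\cS^{-1}.
\end{equation*}
For $j\ne0$ every term of \eqref{61} has a localized factor, so $R_j$ is localized.

Let $\Pi_K$ be the projection onto the frequencies $|k|\le K$, and define $b$ by
\begin{equation*}
L_0b=-\partial_x(A^2),\qquad b(0)=\Pi_Ku_0.
\end{equation*}
As in (a), $b\in\cS^0$. We start from $W_0=b$ and $W_j=0$ for $j\ne0$. Then $R_0=\frac{\eps^2}2\partial_x(b^2)$, and the following properties hold with $\nu=0$:
\begin{equation}\label{62}
\begin{gathered}
W_0-b\in\cS^\kappa,\qquad W_0(0)=\Pi_Ku_0,\\
R_0\in\cS^{\max(\nu,\kappa)},\qquad R_1\in\cS^\nu,\qquad R_j\in\cS^{\nu-1}\quad(j\ge2).
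\end{gathered}
\end{equation}

Assume \eqref{62} for some $\nu\ge0$. We make two successive corrections. First, for each $j\ge0$ other than $1$, we add to $W_j$ the function given by (a) or (c) with $F=-R_j$. These corrections lie in $\cS^\nu$, and that of $W_0$ also lies in $\cS^\kappa$. The brackets in \eqref{61} change by elements of $\cS^\nu$. For $j=0$ the operator in front of the bracket is $\eps\partial_x$, which gains $\eps^\kappa$. Therefore the new residuals satisfy
\begin{equation}\label{63}
R_0\in\cS^{\nu+\kappa},\qquad R_j\in\cS^{\nu-1+\kappa}\quad(j\ge2),
\end{equation}
and still $R_1\in\cS^\nu$. Second, we add to $W_1$ the function given by (a) with $F=-R_1$, using the new value of $R_1$. It is localized by (b). The brackets change again by elements of $\cS^\nu$, so \eqref{63} is preserved. For $j=1$ the bracket changes only by an element of $\cS^{\nu+1}$, because $A(W_0+W_2)$ is unchanged. Hence $R_1\in\cS^{\nu+1}$, and \eqref{62} holds with $\nu+\kappa$ in place of $\nu$.

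We stop after finitely many steps, when $\nu\ge\sigma+2$. Introduce the norm
\begin{equation*}
\norm f_*^2:=\norm f_\sigma^2+\eps^{-2\sigma}\norm f_0^2.
\end{equation*}
For $f\in\cS^{\nu'}$ we have $\norm{fe^{ij\theta}}_*\le C_j\eps^{\nu'-\sigma}$. Thus $\norm{\cN_\eps(U)}_*\le C\eps$ on $[0,1]$.
\medskip

\emph{Step 4. The control.} Take $\chi\in C_c^\infty(Q;\RR)$ equal to $1$ near $\supp a$, and replace $W_j$ by $\chi^\tau W_j$ for $j\ne0$. Since $1-\chi\in\Psi$, the residuals change only by elements of $\cS^\infty$. The oscillating part $w=U-W_0$ is now supported in $\supp\chi-\tau\ell$. Because $\ell\in2\pi\ZZ^d$, this set lies in a fixed compact subset of $Q$ for $\tau$ close to $0$ and for $\tau$ close to $1$. Choose a real $\eta\in C_c^\infty(0,1)$ equal to $1$ near all other values of $\tau$, and set
\begin{equation*}
V:=W_0+\eta w,\qquad f:=\cN_\eps(V)-\cN_\eps(U),\qquad\eps^2v:=f-2\pi\alpha(x)\av f.
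\end{equation*}
The function $f$ vanishes outside the support of $(1-\eta)w$. Since $Q$ is a box, $v$ is smooth and supported in a fixed compact subset of $Q$ at all times. Moreover $\av v=0$.

We have $\av f=\partial_\tau((\eta-1)\av w)$. In the integral defining $\av w$, each integration by parts in $x$ applies $i\eps\partial_x/(j\xi_1)$ to the amplitude of $e^{ij\theta}$, and so gains $\eps^\kappa$. Hence $\norm{\alpha\av f}_*\le C\eps$. We have obtained
\begin{equation}\label{64}
\norm{\cN_\eps(V)-\eps^2v}_*\le C\eps,\qquad V(0)=\Pi_Ku_0,\qquad V(1)=W_0(1).
\end{equation}

\emph{Step 5. Stability.} Let $u$ solve $\cN_\eps(u)=\eps^2v$ with $u(0)=u_0$. The difference $r=u-V$ satisfies
\begin{equation*}
r_\tau+\eps^2\bigl(\Delta r_x+(Vr)_x+rr_x\bigr)=\eps^2v-\cN_\eps(V).
\end{equation*}
We have $\norm r_*=\norm{J(D)r}_0$ with $J(k)^2=(1+|k|^2)^\sigma+\eps^{-2\sigma}$. This weight satisfies $J(k)\asymp(\eps^{-1}+|k|)^\sigma$ and $|\nabla J(k)|\le C(\eps^{-1}+|k|)^{\sigma-1}$. Consequently
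\begin{equation*}
|h|J(k+h)+|k|\,|J(k+h)-J(k)|\le C|h|(1+\eps|h|)^\sigma J(k).
\end{equation*}
Write $J(Vr)_x=J(V_xr)+[J,V]r_x+V(Jr)_x$. We estimate the first two terms by Young's inequality on the Fourier side, and we integrate by parts in the third. Denoting by $\hat V(h)$ the Fourier coefficients of $V$, we get
\begin{equation*}
|((Vr)_x,r)_*|\le C\norm r_*^2\sum_h|h|(1+\eps|h|)^\sigma|\hat V(h)|.
\end{equation*}
Now $V$ is a finite sum of terms $Ye^{ij\theta}$ with $Y\in\cS^{-1}$. For an integer $l\ge\sigma+1$, each of them contributes to the last sum at most
\begin{equation*}
\frac C\eps\sum_h(1+\eps|h|)^l|\hat Y(h)|\le\frac C\eps\bigl(\norm Y_\sigma+\eps^l\norm Y_{\sigma+l}\bigr)\le\frac C{\eps^2}.
\end{equation*}
This is exactly compensated by the factor $\eps^2$ in the equation. Since $(rr_x,r)_0=0$, \eqref{22} also gives $|(rr_x,r)_*|\le C\norm r_*^3$. Together with \eqref{64}, this yields
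\begin{equation*}
\frac d{d\tau}\norm r_*\le C\norm r_*+C\eps^2\norm r_*^2+C\eps.
\end{equation*}
By the choice of $\kappa$,
\begin{equation*}
\norm{r(0)}_*\le\norm{(1-\Pi_K)u_0}_\sigma+\eps^{-\sigma}K^{-\sigma'}\norm{u_0}_{\sigma'}\to0.
\end{equation*}
Hence, for small $\eps$, the solution exists for $0\le\tau\le1$, and $\norm{r(1)}_\sigma\to0$. By \eqref{62} and \eqref{64}, $\norm{u(1)-b(1)}_\sigma\to0$. Finally, the strong continuity of the group $e^{itP(D)}$ gives
\begin{equation*}
b(1)\to u_0-\partial_x\int_0^1A^2\,d\tau\qquad\text{in }H^\sigma.
\end{equation*}
The elapsed physical time is $\eps^2$, so the lemma is proved.
\end{proof}

Varying the geodesic, we obtain a cone of Fourier modes.

\begin{lemma}\label{l63}
There exists $C_0$ such that $\re(ce^{ih\cdot z})\in\cK$ for all $c\in\CC$ and all $h=(m,n)\in\ZZ^d$ with $m\ne0$ and $|n|\ge C_0|m|$.
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(Q;\RR)$ positive on a ball of radius $4\delta$, and let $C_0=\max(2,\pi/\delta)$. The primitive integer vector $h^0$ proportional to $h$ has length at least $C_0$. The image of the hyperplane $h^\perp$ in $\TT^d$ is the subtorus $\Sigma=\{h^0\cdot z\in2\pi\ZZ\}$, and every point of $\TT^d$ is within $\pi/|h^0|\le\delta$ of it.

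The hyperplane $h^\perp$ meets the open cone $\{\ell_1>\sqrt3|\ell'|\}$, for instance at $(|n|^2,-mn)$. By Kronecker's theorem, some vector of this intersection spans a line that is dense in $\Sigma$. A bounded segment of that line is $\delta$-dense in $\Sigma$. Approximating its direction by a rational direction of $h^\perp$, we find $\ell\in2\pi\ZZ^d\cap h^\perp$ in the cone such that $\RR\ell$ is $3\delta$-dense in $\TT^d$. Every translate of $\RR\ell$ therefore meets the ball, and
\begin{equation*}
\Theta(z):=\int_0^1\chi(z+\tau\ell)^2d\tau>0\qquad\text{for all }z.
\end{equation*}
Let $\rho=1+|c'|+\re(c'e^{ih\cdot z})$ with $c'=ic/m$, and set $a=\chi\sqrt{\rho/\Theta}$. Both $\rho$ and $\Theta$ are invariant under the translations along $\ell$, so $\int_0^1a(z+\tau\ell)^2d\tau=\rho(z)$. Lemma \ref{l62} gives $\re(ce^{ih\cdot z})=-\rho_x\in\cK$.
\end{proof}

The next lemma is the Agrachev--Sarychev step, in the small-time form used for instance in \cite{Ne}.

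\begin{lemma}\label{l64}
If $\zeta$ is a real trigonometric polynomial and $\RR\zeta\subset\cK$, then $-\zeta\zeta_x\in\cK$.
\end{lemma}

\begin{proof}
Fix $u_0\in X^s$ and $\sigma\in[\sigma_0,s)$. Let $u^\eps$ solve $\cN_\eps(u^\eps)=0$ with $u^\eps(0)=u_0+\zeta/\eps$. Given a real trigonometric polynomial $\tilde u_0$, set $V=\zeta/\eps+\tilde u_0-\tau\zeta\zeta_x$. Then $\norm{\cN_\eps(V)}_\sigma\le C\eps$ and $\eps^2\norm V_{\sigma+1}\le C\eps$. By \eqref{22}, the difference $r=u^\eps-V$ satisfies
\begin{equation*}
\frac d{d\tau}\norm r_\sigma\le C\eps(1+\norm r_\sigma^2).
\end{equation*}
Hence $u^\eps$ exists on $[0,1]$ for small $\eps$, and $\limsup_{\eps\to0}\norm{r(1)}_\sigma\le\norm{u_0-\tilde u_0}_\sigma$. Since $\tilde u_0$ is arbitrary,
\begin{equation*}
u^\eps(1)-\zeta/\eps\to u_0-\zeta\zeta_x\qquad\text{in }H^\sigma.
\end{equation*}
Fix a small $\eps$. By hypothesis $u_0\rightsquigarrow u^\eps(0)$ and $u^\eps(1)\rightsquigarrow u^\eps(1)-\zeta/\eps$. We insert between these two motions the free evolution of duration $\eps^2$, and we conclude by continuous dependence.
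\end{proof}

\begin{proof}[Proof of Proposition \ref{p61}]
The inclusion $\cK\subset L^2_x$ follows from $\av v=0$. Conversely, let $h=(m,n)$ with $m\ne0$. For $n^*\in\ZZ^{d-1}$ large enough, Lemma \ref{l63} applies to both $h'=(2m,n+n^*)$ and $h''=(m,n^*)$. Given $c\in\CC$, set $Z=ce^{ih'\cdot z}+e^{ih''\cdot z}$. Applying Lemma \ref{l64} to $\re Z$ and to $\im Z$ and adding the results, we obtain
\begin{equation*}
-\tfrac12\partial_x|Z|^2=-\partial_x\re(ce^{ih\cdot z})\in\cK.
\end{equation*}
Hence $\cK$ contains all real trigonometric polynomials in $L^2_x$, and these are dense in $X^s\cap L^2_x$.
\end{proof}

\section{Global controllability results}\label{s7}

We first adjust the averages exactly.

\begin{lemma}\label{l71}
Let $u_0\in X^s$ and $g=g(y)\in X^s$ satisfy $\supp(g-\av{u_0})\subset\Omega_y$. For every sufficiently small $\tau>0$, some admissible control steers $u_0$ in time $\tau$ to a state with average $g$.
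\end{lemma}

\begin{proof}
The compact set $\supp(g-\av{u_0})$ is covered by the projections of finitely many open boxes contained in $\Omega$. A partition of unity in $y$ gives $f\in X^s$, compactly supported in $\Omega$, with $\av f=g-\av{u_0}$. Take $v=\tau^{-1}\eta(t/\tau)f$, where $\eta\in C_c^\infty(0,1)$ has integral $1$. The norm of $v$ in $L^1(0,\tau;H^{\sigma_0})$ does not depend on $\tau$. By \eqref{22} and Proposition \ref{p21}, the solution exists on $[0,\tau]$ when $\tau$ is small, and $\av{u(\tau)}=g$.
\end{proof}

We also use reversibility: if $(u,v)$ solves \eqref{21}, then so does
\begin{equation}\label{71}
\bigl(u(-x,y,T-t),\ -v(-x,y,T-t)\bigr).
\end{equation}
The reflection $x\mapsto-x$ changes neither $\Omega_y$ nor the averages.

\begin{proof}[Proof of Theorems \ref{t11} and \ref{t12}]
We have seen that \eqref{12} is necessary. Assume that it holds. If $d=2$, let $g=\av{u_0}$. If $d\ge3$, let $g$ be a constant with $\supp(\av{u_0}-g)\subset\Omega_y$. In both cases $g-\av{u_0}$ and $g-\av{u_1}$ are supported in $\Omega_y$.

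Fix $\sigma_1\in(\sigma_0,s)$, and let $\eps$ be given by Proposition \ref{p52} for the time $T/4$. By Lemma \ref{l71} and Proposition \ref{p61}, we can steer $u_0$, in a time less than $T/4$, to a state of $X^s$ that has average $g$ and is within $\eps$ of $g$ in $H^{\sigma_1}$. Proposition \ref{p52} then brings this state exactly to $g$. Since $g$ is a steady state, the solution stays there without control until the time $T/2$.

In the same way we steer $u_1(-x,y)$ to $g$ in time $T/2$, with a control supported in the reflection of $\Omega$. By \eqref{71} this gives an admissible control steering $g$ to $u_1$ during $[T/2,T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t13}]
We may assume that $\sigma\ge\sigma_0$. Let $g=\av{u_0}$. By Lemma \ref{l71} and \eqref{71}, some state $u_1'\in X^s$ with average $g$ is steered to $u_1$ in a time less than $T/4$. By Proposition \ref{p61}, $g\rightsquigarrow u_1'$. Hence there is an admissible control, of duration less than $T/2$, that sends a whole $H^\sigma$-neighborhood $\mathcal U$ of $g$ into the ball of radius $\eps$ around $u_1$.

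Since $g$ is a steady state, Proposition \ref{p21} shows that the free solutions starting close enough to $g$ stay in $\mathcal U$ during a time $T$. As $u_0\rightsquigarrow g$, we reach such a state in a time less than $T/2$. We then wait without control, and apply the previous control so that it ends at the time $T$.
\end{proof}

\section{Further comments}\label{s8}

For $d\ge3$ we have not proved exact controllability when the conserved part of $\av{u_0}$ is not constant. The only missing ingredient is Theorem \ref{t14} for such profiles. Already for the single mode $m=1$, this is a question about the cost of fast controls for a Schr\"odinger equation with a potential on $\TT^{d-1}$.

Our controls are very large, and we have not estimated them in terms of $T$ and of the data. It also remains open whether the small loss of regularity can be removed, and whether the results hold for $s\le1+d/2$. Section \ref{s4} uses the arithmetic of the square torus, so other periods need a separate study. The assumption $d\ge2$ is essential to Section \ref{s6}, since on the circle the displacement of Lemma \ref{l62} is zero.

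Finally, Theorem \ref{t32} applies to other equations. The edges of a cube in the paraboloid $\{(k,|k|^2):k\in\ZZ^d\}$ have nonzero, mutually orthogonal projections on $\ZZ^d$, so this set contains no $(d+1)$-cube. The free Schr\"odinger equation on $\TT^d$ is therefore observable from a ball of radius $\delta\le1$ in time $T\le1$ with the constant $\exp(C\min(\delta,T)^{-p})$. This replaces the iterated exponential of Le Balc'h and Yu \cite{LY} by a single one.

\end{document}
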